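\documentclass[conference,10pt,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\cW}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the $O(1/Q^2)$ Bound on the Quantized Secret-Key Capacity in the Gaussian Satellite Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit secret key (SK) agreement by public discussion when a satellite broadcasts uniform symbols $\pm w$ over independent additive Gaussian noise channels, with noise variance $Q>1$ at Alice and Bob and unit variance at Eve. G\"unl\"u, Maurer, and Ribeiro proved by series expansions that the SK capacity is $O(1/Q^2)$ if $w$ ranges over a bounded set and Alice and Bob keep only the signs of their observations. We prove their theorem in a few lines from the classic mutual information bound and the inequality $\ln(1+t)\leq t$, in the explicit form $w^4/Q^2$ for all $Q>1$. A separate short argument shows that $O(1/Q^2)$ holds uniformly over all $w>0$, even without quantization. This disproves their conjecture that the unquantized SK capacity decreases at most linearly in $Q$.
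\end{abstract}

\section{Introduction}
In the source model for secret key (SK) agreement, Alice and Bob use a public channel to turn correlated observations into a common key, about which an eavesdropper, Eve, should learn almost nothing \cite{Mau93,AC93}. The best possible key rate is the SK capacity. For any number of communication rounds, it is at most the mutual information between the observations of Alice and Bob, and it is also at most their conditional mutual information given Eve's observation \cite{Mau93,AC93}.

A central example is the satellite setting of \cite{Mau93}, in which the three parties receive noisy copies of a random bit. For binary symmetric channels (BSCs), the SK capacity is shown in \cite{JMR18} to scale as the inverse square of the ratio between Eve's channel capacity and that of the legitimate parties. Gaussian channels with antipodal inputs are studied in \cite{NWMU09}, where soft decisions are used to improve on a hard-decision protocol.

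For Gaussian channels, G\"unl\"u, Maurer, and Ribeiro \cite{GMR21} measure Eve's advantage by the ratio $Q$ of the noise variances. Their main theorem bounds the SK capacity by $O(1/Q^2)$ for bounded amplitudes and one-bit quantization. Their proof, the only one we are aware of, writes a conditional mutual information in terms of three binary entropies. It then combines five series expansions, in which the terms of order $1/Q$ cancel and the remainders must be controlled uniformly in the amplitude.

We give a proof without expansions or limits. Each legitimate party's sign has correlation $O(Q^{-1/2})$ with the satellite symbol, so the two signs have correlation $O(Q^{-1})$ with each other. Their mutual information in nats is at most the square of this correlation. We do not claim the idea of discarding Eve's observation: as we recall it, the BSC converse in \cite{JMR18}, which is the closest earlier argument, also starts from the unconditional mutual information and compares it with channel capacities through two-sided estimates of the binary entropy function. Working with correlations avoids such estimates, as well as any conversion between a ratio of capacities and $Q$.

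We then apply the same idea conditionally on Eve's sign to remove both the boundedness and the quantization assumptions. This part, which is not needed for the theorem of \cite{GMR21}, uses two known tools: the comparison of mutual information with its $\chi^2$ counterpart (see, e.g., \cite{Reeves17,AB19}) and the comparison of the Gaussian measures of squares and discs \cite{Polya49}.

\section{Problem Definition and Main Results}
We use the model of \cite{GMR21}. An amplitude $w>0$ is public, and the satellite symbol $R$ is uniform on $\{-w,+w\}$. For a \emph{channel quality ratio} $Q>1$, let
\begin{equation*}
X=R+\sqrt{Q}N_A,\quad Y=R+\sqrt{Q}N_B,\quad Z=R+N_E
\end{equation*}
where $N_A,N_B,N_E$ are standard Gaussian, independent of each other and of $R$. The quantized observations are $X_q=w\sgn(X)$, $Y_q=w\sgn(Y)$, and $Z_q=w\sgn(Z)$. Information is measured in bits.

Suppose that Alice, Bob, and Eve hold the respective components of $n$ independent copies of a triple $(A,B,E)$. Alice and Bob, who may use private randomness, alternately send authenticated public messages $F^{2\ell}=(F_1,\ldots,F_{2\ell})$. They then compute keys $K_A\in\mathcal{K}_A$ and $K_B$ from their own data and these messages.

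\begin{defn}\label{def:cap}
A rate $r$ is achievable for $(A,B,E)$ if for each $\delta>0$ some protocol, with any $n,\ell\geq1$, satisfies $\log_2|\mathcal{K}_A|=nr$ and
\begin{alignat}{2}
&\Pr[K_A\neq K_B]\leq\delta &&\qquad(\text{reliability})\label{eq:rel}\\
&H(K_A)\geq nr-\delta &&\qquad(\text{uniformity})\label{eq:unif}\\
&I(K_A;F^{2\ell},E^n)\leq\delta &&\qquad(\text{strong secrecy}).\label{eq:sec}
\end{alignat}
The supremum of the achievable rates is denoted by $S^q(w,Q)$ for $(X_q,Y_q,Z_q)$ and by $S(w,Q)$ for $(X,Y,Z)$. For a non-empty set $\cW\subseteq\R^+$, the quantized SK capacity is
\begin{equation*}
S^q_\cW(Q)=\sup_{w\in\cW}S^q(w,Q).
\end{equation*}
\end{defn}

The only fact about SK agreement that we use is the classic converse \cite{Mau93,AC93}, which is also the starting point of \cite{GMR21}. If $V$ is any function of $E$, possibly a constant, then every achievable rate satisfies
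\begin{equation}\label{eq:classic}
r\leq I(A;B|V).
\end{equation}
The Appendix recalls its standard proof in a form that also covers real-valued observations.

\subsection{Main Results}
The first result is \cite[Theorem~1]{GMR21} with an explicit constant and no threshold on $Q$. It is proved in Section~\ref{sec:main}.

\begin{thm}\label{thm:main}
For all $w>0$ and $Q>1$, we have $S^q(w,Q)\leq w^4/Q^2$. Hence, for every non-empty bounded set $\cW\subseteq\R^+$,
\begin{equation*}
S^q_\cW(Q)\leq\frac{(\sup\cW)^4}{Q^2}=O\left(\frac{1}{Q^2}\right).
\end{equation*}
\end{thm}

A key that satisfies \eqref{eq:sec} for $Z^n$ also satisfies it for $Z_q^n$, by data processing. We thus recover \cite[Corollary~1]{GMR21}.

\begin{coro}
The bounds of Theorem~\ref{thm:main} remain valid if Alice and Bob observe $X_q^n$ and $Y_q^n$ while Eve observes $Z^n$.
\end{coro}

The second result, proved in Section~\ref{sec:uniform}, gives constants that do not depend on the amplitude.

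\begin{thm}\label{thm:uniform}
For every $w>0$, we have
\begin{alignat}{2}
S(w,Q)&\leq I(X;Y|Z_q)\leq\frac{4}{(Q-8)^2}&&\quad\text{if }Q>8,\label{eq:unq}\\
S^q(w,Q)&\leq I(X_q;Y_q|Z_q)\leq\frac{1}{5Q^2}&&\quad\text{if }Q\geq12.\label{eq:fifth}
\end{alignat}
\end{thm}

\begin{remark}
It is conjectured in \cite[Section~IV]{GMR21} that the unquantized SK capacity decreases at most linearly in $Q$, i.e., that it is $\Omega(1/Q)$. By \eqref{eq:unq}, this fails for every set of amplitudes. The constant $1/5$ in \eqref{eq:fifth} is stated in \cite[Eq.~(5)]{GMR21} for bounded $\cW$ and large $Q$, while the proof given there yields the asymptotic constant $\approx0.633$.
\end{remark}

\section{Quantized SK Capacity Upper Bound}\label{sec:main}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Given $R$, the signs of $X$ and $Y$ are independent, and each has mean $a\sgn(R)$, where
\begin{equation}\label{eq:a}
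a=\Pr\left[|N_A|<\frac{w}{\sqrt{Q}}\right]\leq\frac{2w}{\sqrt{2\pi Q}}
\end{equation}
since the density of $N_A$ is at most $1/\sqrt{2\pi}$. Thus, the two signs are uniform and their product has mean $a^2$, i.e., they agree with probability $(1+a^2)/2$. Using $\ln(1+t)\leq t$, we obtain
\begin{align*}
&(\ln2)\,I(X_q;Y_q)\\
&\quad=\frac{1+a^2}{2}\ln(1+a^2)+\frac{1-a^2}{2}\ln(1-a^2)\\
&\quad\leq\frac{1+a^2}{2}\,a^2-\frac{1-a^2}{2}\,a^2=a^4.
\end{align*}
Now \eqref{eq:classic} with a constant $V$ and \eqref{eq:a} give
\begin{equation*}
S^q(w,Q)\leq\frac{a^4}{\ln2}\leq\frac{4}{\pi^2\ln2}\cdot\frac{w^4}{Q^2}\leq\frac{w^4}{Q^2}.
\end{equation*}
Taking the supremum over $w\in\cW$ completes the proof.
\end{IEEEproof}

\section{Upper Bounds for Arbitrary Amplitudes}\label{sec:uniform}
A large amplitude does not help Alice and Bob, because Eve's sign then almost determines $R$. To exploit this, we compare the joint law with the product of its marginals as above, but conditionally on $Z_q$.

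\begin{IEEEproof}[Proof of Theorem~\ref{thm:uniform}]
The first inequalities in \eqref{eq:unq} and \eqref{eq:fifth} are \eqref{eq:classic} with $V=Z_q$. Let $s=w^2/2$, let $\gamma=\Pr[N_E>w]$ be the error probability of Eve's sign, and let $c=1-2\gamma=\Pr[|N_E|<w]$.

We begin with two estimates. Under the standard Gaussian measure on $\R^2$, the centered disc of radius $t$ has measure $1-e^{-t^2/2}$. The square $[-w,w]^2$ has measure $c^2$ and contains the disc of radius $w$, so
\begin{equation}\label{eq:eve}
2\gamma=1-c\leq1-c^2\leq e^{-s}.
\end{equation}
Moreover, for $0<\lambda<1$, the inequalities $e^t-1\leq te^t$ and $te^{-t}\leq1/e$ give
\begin{equation}\label{eq:exp}
e^{-s}(e^{\lambda s}-1)\leq\lambda se^{-(1-\lambda)s}\leq\frac{\lambda}{e(1-\lambda)}.
\end{equation}

Let $(A,B)$ be either $(X,Y)$ or $(\sgn X,\sgn Y)$. Let $f$ and $g$ be the densities of $A$ given $R=w$ and $R=-w$, respectively, where integrals are sums in the discrete case. By symmetry, $I(A;B|Z_q)=I(A;B|Z_q=w)$. Given $Z_q=w$, the event $R=-w$ has probability $\gamma$. Hence $A$ and $B$ each have the conditional density $p=(1-\gamma)f+\gamma g$. With $h=f-g$, their joint conditional density is
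\begin{multline*}
(1-\gamma)f(x)f(y)+\gamma g(x)g(y)\\
=p(x)p(y)+\gamma(1-\gamma)h(x)h(y).
\end{multline*}
Write it as $p(x)p(y)(1+u(x,y))$ and define $\rho$ by
\begin{equation*}
u(x,y)=\gamma(1-\gamma)\frac{h(x)h(y)}{p(x)p(y)},\quad
\rho=\gamma(1-\gamma)\int\frac{h^2}{p}.
\end{equation*}
Let $\E$ denote expectation under $p(x)p(y)$. The integrals over $x$ and $y$ separate and $\int h=0$, so $\E[u]=0$ and $\E[u^2]=\rho^2$. By the definition of mutual information,
\begin{equation}\label{eq:mi}
(\ln2)\,I(A;B|Z_q)=\E[(1+u)\ln(1+u)].
\end{equation}

\emph{Unquantized case.} Since $\ln(1+u)\leq u$, the quantity \eqref{eq:mi} is at most $\rho^2$. Completing the square gives $\int h^2/f=\int g^2/f-1=e^{4w^2/Q}-1$. Using $p\geq(1-\gamma)f$, then \eqref{eq:eve}, and then \eqref{eq:exp} with $\lambda=8/Q$, we obtain
\begin{equation*}
\rho\leq\gamma\int\frac{h^2}{f}\leq\frac{e^{-s}}{2}\left(e^{8s/Q}-1\right)\leq\frac{4}{e(Q-8)}.
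\end{equation*}
This proves \eqref{eq:unq}, because $e^2\ln2>4$.

\emph{Quantized case.} With $a$ as in \eqref{eq:a}, we have $h(x)=ax$ and $p(x)=(1+acx)/2$ for $x=\pm1$. Since $\gamma(1-\gamma)=(1-c^2)/4$,
\begin{equation*}
\rho=\frac{a^2(1-c^2)}{1-a^2c^2}<1,\qquad
\frac{\rho}{1-\rho}=(1-c^2)\frac{a^2}{1-a^2}.
\end{equation*}
Also, $u=-\rho$ if $x\neq y$ and $u>0$ if $x=y$. On $[-\rho,\infty)$, the second derivative of $(1+t)\ln(1+t)$ is at most $1/(1-\rho)$, so this function is at most $t+t^2/(2(1-\rho))$. Thus, \eqref{eq:mi} yields
\begin{equation}\label{eq:half}
(\ln2)\,I(X_q;Y_q|Z_q)\leq\frac{\rho^2}{2(1-\rho)}\leq\frac12\left(\frac{\rho}{1-\rho}\right)^2.
\end{equation}
Next, $a^2$ is the Gaussian measure of a square of area $4w^2/Q$. The centered disc of the same area has at least this measure, since the density decreases with the distance from the origin. Hence $a^2\leq1-e^{-\lambda s}$ with $\lambda=4/(\pi Q)$, and \eqref{eq:eve} and \eqref{eq:exp} give, for $Q\geq12$,
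\begin{equation*}
\frac{\rho}{1-\rho}\leq e^{-s}(e^{\lambda s}-1)\leq\frac{4}{e(\pi Q-4)}\leq\frac{4}{2.8\,eQ}.
\end{equation*}
Substituting this into \eqref{eq:half} proves \eqref{eq:fifth}, because $(2.8)^2e^2\ln2>7.84\cdot5.12>40$.
\end{IEEEproof}

\section{Conclusion}
For bounded amplitudes, the $O(1/Q^2)$ bound on the quantized SK capacity follows from the correlation between the signs of Alice and Bob alone. Conditioning on Eve's sign extends the bound to all amplitudes and to unquantized observations. Soft decisions therefore cannot achieve a rate of order $1/Q$ with uniform antipodal inputs and independent Gaussian noise. We have not addressed lower bounds or other input distributions.

\appendix[Proof of the Classic Converse]
We recall the argument of \cite{Mau93,AC93} for \eqref{eq:classic}. Let $\bar A$ and $\bar B$ consist of $A^n$ and $B^n$, respectively, together with the owner's private randomness. If Alice sends $F_j$, then $F_j$ is a function of $(\bar A,F^{j-1})$, and the chain rule gives
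\begin{align*}
I(\bar A;\bar B|V^n,F^{j-1})&=I(\bar A,F_j;\bar B|V^n,F^{j-1})\\
&\geq I(\bar A;\bar B|V^n,F^{j}).
\end{align*}
The same holds for Bob's messages by symmetry. With $T=(V^n,F^{2\ell})$, data processing then gives
\begin{equation*}
I(K_A;K_B|T)\leq I(\bar A;\bar B|V^n)=nI(A;B|V).
\end{equation*}
Let $\delta\leq1/2$ and let $H_b$ be the binary entropy function. By \eqref{eq:rel}--\eqref{eq:sec} and Fano's inequality,
\begin{align*}
nr-\delta&\leq I(K_A;T)+I(K_A;K_B|T)+H(K_A|K_B)\\
&\leq\delta+nI(A;B|V)+H_b(\delta)+\delta nr.
\end{align*}
Since $n\geq1$, we obtain $(1-\delta)r\leq I(A;B|V)+2\delta+H_b(\delta)$. Letting $\delta\to0$ proves \eqref{eq:classic}.

\begin{thebibliography}{9}

\bibitem{Mau93}
U.~Maurer, ``Secret key agreement by public discussion from common information,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~733--742, May 1993.

\bibitem{AC93}
R.~Ahlswede and I.~Csisz\'ar, ``Common randomness in information theory and cryptography -- Part I: Secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~4, pp.~1121--1132, July 1993.

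\bibitem{JMR18}
D.~Jost, U.~Maurer, and J.~L. Ribeiro, ``Information-theoretic secret-key agreement: The asymptotically tight relation between the secret-key rate and the channel quality ratio,'' in \emph{Theory of Cryptography Conf.}, Nov. 2018, pp.~345--369.

\bibitem{NWMU09}
M.~Naito, S.~Watanabe, R.~Matsumoto, and T.~Uyematsu, ``Secret key agreement by soft-decision of signals in Gaussian Maurer's model,'' \emph{IEICE Trans. Fundam. Electron. Commun. Comput. Sci.}, vol.~92, no.~2, pp.~525--534, 2009.

\bibitem{GMR21}
O.~G\"unl\"u, U.~Maurer, and J.~Ribeiro, ``Effects of quantization on the multiple-round secret-key capacity,'' arXiv:2105.01350, 2021.

\bibitem{Reeves17}
G.~Reeves, ``Two-moment inequalities for R\'enyi entropy and mutual information,'' arXiv:1702.07302, 2017.

\bibitem{AB19}
E.~Abbe and E.~Boix-Adser\`a, ``Subadditivity beyond trees and the chi-squared mutual information,'' arXiv:1902.02431, 2019.

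\bibitem{Polya49}
G.~P\'olya, ``Remarks on computing the probability integral in one and two dimensions,'' in \emph{Proc. Berkeley Symp. Math. Statist. Probab.}, 1949, pp.~63--78.

\end{thebibliography}

\end{document}
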